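# The Limits of Task Similarity for Task-order Optimization in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task orders for continual learning are commonly chosen from similarities measured between pairs of tasks. We determine how far this approach can be improved in the linear teacher-student model of Li and Hiratani (2025), allowing any similarity measure that compares up to $k$ of the $P$ tasks at a time. We construct task sets that can be learned with zero error, yet on which every such rule with $k=O(\sqrt P)$ incurs a constant error per task in the worst case. To come within $\varepsilon$ of the optimal total error, comparisons among $\Theta(\min\{P,\sqrt{P\ln(P^2/\varepsilon)}\})$ tasks are necessary and sufficient. For $\sqrt{P\ln P}\ll k\ll P$, the smallest achievable worst-case excess error is $\exp(-(\pi^2/8+o(1))k^2/P)$. The constant comes from a sharp limit on how far knowledge can be transferred along a chain of tasks.

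## 1. Introduction

A neural network trained on several tasks in sequence tends to lose what it learned first (McCloskey & Cohen, 1989). How much it loses depends on the order of the tasks. Trying all $P!$ orders is impractical, so a common strategy is to measure how similar the tasks are and to compute an order from these measurements.

Li and Hiratani (2025) gave this strategy a theoretical basis. In a linear teacher-student model, they expressed the final error through two task correlation matrices and derived two ordering principles, the periphery-to-core rule and the max-path rule. To apply the rules to data, they estimated similarity from zero-shot transfer between pairs of tasks. Since their formula contains only pairwise correlations, one might expect that a better pairwise measurement and a better rule would give a nearly optimal order.

Here we show that this is impossible, even within their model. The correlations are defined through a latent variable whose sign cannot be observed in any task. A small group of tasks therefore reveals its correlations only up to sign changes. We construct two task sets that agree on every small group but require different orders. They differ in the sign of a signal that reaches its destination only through a long relay of tasks.

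We then determine how large the groups must be. With groups of at most $c\sqrt{P\ln P}$ tasks, for any $c<2/\pi$, every rule loses a constant amount per task against the best order. With groups larger by a constant factor, the loss vanishes. For still larger groups we obtain its exact exponential rate of decay, which shows that our construction is asymptotically extremal.

## 2. Related Work

Task orders have been chosen from pairwise preferences (Lad et al., 2009), from paths in a dissimilarity graph (Bell & Lawrence, 2022), and from commutators of pairs of updates (Sweeney, 2026). Lin et al. (2023) and Li and Hiratani (2025) derived ordering principles in solvable linear models.

The closest negative result is due to Tsipory et al. (2025), who showed that single-pass greedy orderings can fail catastrophically. That result concerns particular rules, whereas ours covers every rule built on any measure of a given group size. Guo et al. (2026) constructed two orders with equal subsequence counts and different outcomes. They match statistics of the orders, while we match statistics of the tasks.

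Our construction uses two known ideas. Slowly turning projections drag a vector with little loss (Aharonov & Vardi, 1980), an effect that Evron et al. (2022) used to produce catastrophic forgetting. Also, small principal submatrices known up to sign changes need not determine the sign of a long cycle (Zaslavsky, 1982; Urschel et al., 2017).

The scale $\sqrt{P\ln(1/\varepsilon)}$ is familiar as the approximate degree of AND (Kahn et al., 1996; Buhrman et al., 1999; Bogdanov et al., 2019). The preprint *Free-Reflection Quantum Signal Processing* (2026, Section 5.1) proves the same degree bound for ordered products of noncommuting positive contractions. Our Theorem 5.1 is a version of that phenomenon for training losses, and we do not claim its rate as new. Our main contributions are the lower bounds for task ordering and the sharp exponent $\pi^2/8$, whose proof does not use polynomial approximation.

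## 3. Limits of Similarity-based Ordering

### 3.1 Model Setting

In the model of Li and Hiratani (2025), task $\mu$ generates data $\boldsymbol x=A_\mu\boldsymbol s$ and $\boldsymbol y^*=B_\mu\boldsymbol s$ from a standard Gaussian latent $\boldsymbol s\in\mathbb R^{N_s}$. The entries of $A_\mu\in\mathbb R^{N_x\times N_s}$ and $B_\mu\in\mathbb R^{N_y\times N_s}$ are centered Gaussians. Corresponding entries have covariance $C^{in}/N_s$ and $C^{out}/N_s$ across tasks, respectively, and entries are otherwise independent. A linear student starts from zero and learns each task once, to convergence.

Their Theorem 3.1 states that, as $N_s/N_x\to0$, the mean final error per output, summed over tasks, tends to

$$\epsilon_f=\big\|(C^{out})^{1/2}\big(I-(I+U)^{-1}C^{in}\big)\big\|_F^2. \tag{1}$$

Here the matrices are indexed in training order, and $U$ is the strictly upper-triangular part of $C^{in}$. We call a pair of $P\times P$ correlation matrices $(C^{in},C^{out})$ a *task set* and take (1) as its error.

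We use an equivalent geometric form. Choose unit vectors $a_\mu$ and $b_\mu$ with Gram matrices $C^{in}$ and $C^{out}$, and set

$$W_0=0,\qquad W_\mu=W_{\mu-1}(I-a_\mu a_\mu^T)+b_\mu a_\mu^T,\qquad \epsilon_\mu[W]=\|Wa_\mu-b_\mu\|^2. \tag{2}$$

Then $\epsilon_f=\sum_\mu\epsilon_\mu[W_P]$. To see this, let $X$ and $Y$ have columns $b_\mu-W_{\mu-1}a_\mu$ and $b_\mu$. They satisfy $X(I+U)=Y$, and the final residuals are, up to sign, the columns of $Y-XC^{in}$. For reference, the untrained student has total error $P$.

### 3.2 Rules That Compare $k$ Tasks at a Time

Let $2\le k\le P$. Two task sets are **$k$-equivalent** if, for every group $S$ of at most $k$ tasks, there are signs $\varsigma_\mu=\pm1$, which may depend on $S$, such that

$$\tilde C^{in}_{\mu\nu}=\varsigma_\mu\varsigma_\nu C^{in}_{\mu\nu},\qquad \tilde C^{out}_{\mu\nu}=\varsigma_\mu\varsigma_\nu C^{out}_{\mu\nu}\qquad(\mu,\nu\in S). \tag{3}$$

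Replacing $(A_\mu,B_\mu)$ by $(-A_\mu,-B_\mu)$ does not change the data distribution of task $\mu$. Hence the data of any $k$ tasks have exactly the same joint law in two $k$-equivalent sets, for all $N_s,N_x,N_y$. Any experiment on those tasks has the same expected outcome, whatever network or training procedure it uses.

A **$k$-wise rule** is a possibly randomized choice of order that has the same distribution on $k$-equivalent task sets. This includes every rule computed from the expected outcomes of experiments on at most $k$ tasks each. There is no limit on the number of experiments or on computation. Ordering by mean zero-shot transfer is a $2$-wise rule.

### 3.3 Analysis of the Regret

We measure the best such rule by its worst-case regret,

$$\mathcal R(P,k)=\inf_{k\text{-wise rules}}\ \sup_{\text{task sets}}\Big(\mathbb E\,\epsilon_f[\text{chosen order}]-\min_{\text{orders}}\epsilon_f\Big).$$

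It is nonincreasing in $k$, and $\mathcal R(P,P)=0$.

**Theorem 3.1.** *The following hold as $P\to\infty$.*

*(a) If $k\le c\sqrt{P\ln P}$ for a constant $0<c<2/\pi$, then*

$$\mathcal R(P,k)\ge\Big(\frac14-\frac{\pi^2c^2}{16}-o(1)\Big)P.$$

*(b) If $k/\sqrt{P\ln P}\to\infty$ and $k/P\to0$, then*

$$\mathcal R(P,k)=\exp\Big(-\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{k^2}{P}\Big).$$

*(c) Uniformly over $0<\varepsilon\le P/5$, the least $k$ with $\mathcal R(P,k)\le\varepsilon$ is*

$$\Theta\Big(\min\Big\{P,\sqrt{P\ln(P^2/\varepsilon)}\Big\}\Big).$$

The proof is assembled in Appendix C. The obstruction persists when a suitable order avoids forgetting altogether (Appendix A.3).

**Theorem 3.2.** *For every $C>0$ there is $c>0$ with the following property. For large $P$ and $2\le k\le C\sqrt P$, there are two $k$-equivalent task sets such that each has an order with $\epsilon_f=0$, while every fixed order has error at least $cP$ on average over the two sets.*

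Thus no such rule is within a finite factor of optimal. In all our examples the two task sets have the same $C^{in}$, so the lower bounds also hold for rules that are given $C^{in}$ exactly. In particular, they cover the periphery-to-core and max-path rules, whether these are computed from $C^{in}$ or from mean zero-shot transfer.

## 4. Task Sets That Defeat Local Comparison

### 4.1 A Relay of Tasks

Fix integers $n\ge3$ and $\ell\ge2$, and put

$$K=k+1,\qquad\theta=\frac{\pi}{2\ell},\qquad\sigma=(\cos\theta)^{K\ell},\qquad\tau=\sigma\sqrt{n/6}. \tag{4}$$

In the input space, take orthonormal vectors $u_1,\dots,u_n,v_1,\dots,v_n,e_1,\dots,e_K$. Set $w_j=(u_j-v_j)/\sqrt2$ and $e_0=n^{-1/2}\sum_jv_j$.

In the output space, take orthonormal vectors $o,f_1,\dots,f_K$. Orthogonal to these, take unit vectors $p_1,\dots,p_n$ with pairwise inner product $2/(n-1)$, so that $\|\sum_jp_j\|^2=3n$. For a hidden sign $g=\pm1$, define the teacher

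$$T_g=\sqrt{\tfrac23}\sum_{j=1}^n\big(g\,o\,u_j^T+p_jw_j^T\big)+\sum_{j=1}^Kf_je_j^T.$$

We use two kinds of tasks, all of the form $(a,T_ga)$.

- The $2n$ *source tasks* have inputs $w_j$ and $u_j$.
- The *relay tasks* form $K$ stages. Stage $j$ has inputs $a_{j,i}=\cos(i\theta)e_j-\sin(i\theta)e_{j-1}$ for $i=0,\dots,\ell$. Stage 1 also has the inputs with $i=-1,\dots,-\ell$.

All outputs are unit vectors. A source output has squared norm $\frac23(1+\frac12)=1$. For the relay, $T_g$ maps $e_0,\dots,e_K$ to orthonormal vectors, since $T_ge_0=-\sum_jp_j/\sqrt{3n}$.

**Lemma 4.1.**

*(i) For either value of $g$ and either choice of $\pm$, some order of the source and relay tasks ends at $W=T_g\pm\tau\,o\,e_K^T$.*

*(ii) Add any tasks that do not depend on $g$, whose inputs are orthogonal to all $u_j,v_j$ and to $e_1,\dots,e_{K-1}$, and whose outputs are orthogonal to all $p_j$ and to $f_1,\dots,f_{K-1}$. The resulting sets for $g=\pm1$ are $k$-equivalent and have the same $C^{in}$.*

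The source produces a signal of size $\sqrt{n/6}$. Each stage turns it through a right angle, and stage 1 can turn it either way. A scheduler who knows $g$ can therefore deliver the signal with either sign. But any $k$ tasks omit a whole stage, and so they do not reveal $g$.

### 4.2 Impact of the Hidden Sign

Let $z$ be a new unit input direction. Add $3m$ copies of the task $(z,o)$, $m$ copies of $(z,-o)$, and one *gate task*

$$\big((z+e_K)/\sqrt2,\ (o+f_K)/\sqrt2\big).$$

The best compromise among the $4m$ conflicting tasks is $Wz=o/2$. The student can approach it only if a signal of the correct sign arrives through the gate. This gives the following bound (Appendix A.2).

**Theorem 4.2.** *If $m\ge1$ and $2n+4m+(k+2)(\ell+1)\le P$, then*

$$\mathcal R(P,k)\ge m\tau(2-\tau)-\frac{(\ell+1)\tau^2}{8}.$$

The source can produce a signal of order $\sqrt P$, while a signal of size one is enough at the gate. The relay may therefore attenuate it by a power of $P$. This is the origin of the logarithm in Theorem 3.1(a).

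## 5. Rules That Attain the Limit

### 5.1 Extrapolation from Pilot Runs

Fix an order. For a subset $S$ of tasks, let $W_S$ be the weight obtained by learning only the tasks in $S$, in that order. Zero-shot transfer measures $\epsilon_\mu[W_S]$ for $|S|=1$. Longer pilot runs predict the full run (Appendix B.1).

**Theorem 5.1.** *There are real numbers $c_0,\dots,c_{k-1}$, depending only on $P$ and $k$, such that for every task set, order and task $\mu$,*

$$\Big|\epsilon_\mu[W_P]-\sum_{|S|<k}c_{|S|}\,\epsilon_\mu[W_S]\Big|\le9P^2e^{-k^2/(2P)}.$$

*Consequently, $\mathcal R(P,k)\le18P^3e^{-k^2/(2P)}$.*

### 5.2 A Speed Limit for Transfer

The constant in this exponent is $1/2$, whereas the relay gives $\pi^2/8$. The next lemma shows that no arrangement of tasks transmits a signal asymptotically better than the relay (Appendix B.2).

**Lemma 5.2.** *For every $0<\omega<\pi/2$ there is $\lambda_0>0$ with the following property. Let $r\ge1$, and assign levels in $\{0,\dots,r+1\}$ to unit vectors $v,v',a_1,\dots,a_T$. Suppose that vectors whose levels differ by at least two are orthogonal, that $v$ has level $0$, and that $v'$ has level $r+1$. If $N$ of the $a_t$ have levels in $\{1,\dots,r\}$, then for $0\le\lambda\le\lambda_0$,*

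$$\big|\langle v',(I-a_Ta_T^T)\cdots(I-a_1a_1^T)v\rangle\big|\le\exp\big(-\lambda\omega r+\lambda^2N/2\big).$$

The error is quadratic in the weights, so it also depends on pairs of signals that meet after traveling part of the way each. We show that such signals must use different tasks for almost the whole distance. This preserves the constant (Appendix B.3).

**Theorem 5.3.** *In the regime of Theorem 3.1(b), the errors of any two $k$-equivalent task sets under the same order differ by at most $\exp(-(\pi^2/8-o(1))k^2/P)$, uniformly over task sets and orders.*

## 6. Discussion

We determined how much task comparison is needed to optimize task order in the latent teacher-student model. Although the error formula contains only pairwise correlations, a guarantee of near-optimality requires comparisons among order $\sqrt{P\ln P}$ tasks. Refining the pairwise similarity measure or the ordering rule cannot remove this requirement.

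### Limitations

These are worst-case results, and they are consistent with the gains that Li and Hiratani observed on image benchmarks. Our examples use correlations of both signs and many zero correlations. If $C^{out}$ is known to be the all-ones matrix, the sign ambiguity disappears and the lower bounds do not apply. They also do not apply to methods that jointly process raw data from all tasks.

The upper bounds assume exact measurements and are not computationally efficient. Finally, we have not found the leading constant at which the regret per task begins to vanish. Theorems 3.1(a) and 5.1 place this point between $(2/\pi-o(1))\sqrt{P\ln P}$ and $(2+o(1))\sqrt{P\ln P}$.

## Impact Statement

This work is theoretical. It identifies a limit on the guarantees that similarity-based curriculum design can provide.

## Appendix A. Analysis of the Lower Bounds

If a construction has fewer than $P$ tasks, we add tasks with new orthogonal input and output directions. They have zero error in every order and do not affect the other tasks.

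### A.1 Proof of Lemma 4.1

**(i)** Learning $(a,T_ga)$ multiplies $\Delta=T_g-W$ on the right by $I-aa^T$. Initially $\Delta=T_g$.

For each $j$, learn $w_j$ and then $u_j$. These two projections send $w_j$ to zero. They send $u_j$ to $(u_j+v_j)/2$ and then to $v_j/2$. After all source tasks,

$$\Delta=g\sqrt{n/6}\;o\,e_0^T+\sum_{j=1}^Kf_je_j^T.$$

Now learn the stages in increasing order, using $i=0,1,\dots,\ell$ within each. In stage $j$, the task $a_{j,0}=e_j$ removes the term $f_je_j^T$. Put $h_i=\cos(i\theta)e_{j-1}+\sin(i\theta)e_j$. The task $a_{j,i}$ projects $h_{i-1}$ to $(\cos\theta)h_i$, so the stage sends $e_{j-1}$ to $(\cos\theta)^\ell e_j$. It does not affect the terms belonging to later stages.

Using $i=0,-1,\dots,-\ell$ in stage 1 reverses the sign. We can thus end with $\Delta$ equal to either of $\pm\tau\,o\,e_K^T$. Learn the unused tasks of stage 1 last. They change nothing, because their inputs are orthogonal to $e_K$.

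**(ii)** The inputs do not depend on $g$. Any group of at most $k$ tasks omits some stage $j$ entirely. Call its source tasks and its tasks in stages before $j$ *left*, and its other tasks *right*.

Left and right inputs are orthogonal. A left output is a fixed multiple of $g\,o$ plus a fixed vector in the span of the $p_i$ and $f_1,\dots,f_{j-1}$. Right outputs do not depend on $g$ and are orthogonal to that span. Hence the left-right entries of $C^{out}$ are proportional to $g$, and its other entries within the group do not depend on $g$. Equation (3) holds with $\varsigma_\mu=-1$ on the left and $+1$ on the right. ∎

### A.2 Proof of Theorem 4.2

The construction has $2n+4m+(k+2)(\ell+1)$ tasks, and Lemma 4.1(ii) applies. Write $y=o^TWz$. The tasks with input $z$ have total error at least

$$3m(y-1)^2+m(y+1)^2=3m+m(2y-1)^2, \tag{5}$$

with equality if $Wz$ is parallel to $o$.

**Every fixed order has average error at least $4m$ over $g$.** Only the gate and the tasks with input $z$ change $Wz$. If one of the latter follows the gate, the final value of $y$ is $\pm1$, and (5) is at least $4m$.

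Otherwise, just before the gate, $y$ has a value $y_0\in\{-1,1\}$ that does not depend on $g$. Up to that time, the tasks with input $z$ act on a subspace orthogonal to the source and relay. So $o^TWe_K$ is a fixed linear combination of the source and relay labels $o^Tb_\mu$. These labels are proportional to $g$, and hence $o^TWe_K=g\xi$ for a fixed $\xi$. The gate then sets

$$y=\frac{1+y_0-g\xi}{2}.$$

The average of $(2y-1)^2$ over $g$ is $1+\xi^2\ge1$, so (5) again averages at least $4m$.

**Each value of $g$ has a better order.** Use Lemma 4.1(i) to reach $T_g+\tau\,o\,e_K^T$. Learn the tasks with input $z$, ending with $(z,o)$, and then learn the gate. The result is

$$W=T_g+o\,z^T+\frac\tau2\,o\,(e_K-z)^T.$$

Here $y=1-\tau/2$, so the tasks with input $z$ contribute $3m+m(1-\tau)^2$. Stage $K$ contributes

$$\frac{\tau^2}{4}\sum_{i=0}^{\ell}\cos^2(i\theta)=\frac{(\ell+1)\tau^2}{8}.$$

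All other tasks are fitted exactly.

A $k$-wise rule uses the same distribution over orders for both values of $g$. Its average regret is therefore at least $4m-3m-m(1-\tau)^2-(\ell+1)\tau^2/8$, as claimed. ∎

### A.3 Proof of Theorem 3.2

We first record a choice of parameters. For $2\le k\le P/16$, let $\ell=\lceil P/(8k)\rceil\ge2$. Using $\cos\theta\ge e^{-\theta^2}$ for $\theta\le\pi/4$, we get

$$\ell+1\le\frac P{4k},\qquad(k+2)(\ell+1)\le\frac P2,\qquad\sigma\ge e^{-\pi^2(k+1)/(4\ell)}\ge e^{-30k^2/P}. \tag{6}$$

Take this $\ell$ and $n=\lfloor P/6\rfloor$. We replace the tasks of Section 4.2 by $n$ *sink tasks*, so that there are at most $P$ tasks in total.

By continuity, there is $\phi\in(0,\pi/2)$ such that

$$R\tan\phi=\tau,\qquad\text{where}\quad R=\frac{\sqrt{n-\sin^2\phi}}{\cos\phi}.$$

Then $\sin\phi/\cos^2\phi\ge\sigma/\sqrt6\ge e^{-30C^2}/\sqrt6$. So $\phi$ is bounded below by a positive constant depending only on $C$.

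Let $q$ be a new unit input direction, and put $\bar z=(\sin\phi)e_K+(\cos\phi)q$. In the span of $\bar z$ and $n-1$ further new directions, choose orthonormal vectors $z_1,\dots,z_n$ with $\sum_iz_i=\sqrt n\,\bar z$. Define $T'_g=T_g+R\,o\,q^T$. The sink tasks have inputs $z_i$ and outputs

$$T'_gz_i=\frac{(\sin\phi)f_K+(R\cos\phi)o}{\sqrt n}.$$

These are unit vectors, and Lemma 4.1(ii) applies. The teacher $T'_g$ fits all source, relay and sink tasks.

**An order with zero error.** Use Lemma 4.1(i) to reach $W=T_g-\tau\,o\,e_K^T$. Then $T'_g-W=o(\tau e_K+Rq)^T$, which is a multiple of $o\bar z^T$. Learning the sink tasks removes this difference exactly.

**Every fixed order has large average error.** The vector of final residuals $o^T(W_Pa_\mu-b_\mu)$ is linear in the labels $o^Tb_\mu$. It thus has the form $r+gr'$, where $r$ is the residual vector obtained when the source labels are set to zero. The average error over $g$ is at least $\|r\|^2$.

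Let $w^T$ be the final row $o^TW_P$ in that modified run. By (2), a task with label $\beta$ increases the squared norm of this row by at most $\beta^2$. Only the sink labels are nonzero, so $\|w\|\le R\cos\phi$.

The residual on the relay task $a_{K,0}=e_K$ is $r_0=\langle w,e_K\rangle$. The sum of the sink residuals, divided by $\sqrt n$, is $r_1=\langle w,\bar z\rangle-R\cos\phi$. These satisfy

$$r_0\sin\phi-r_1=\cos\phi\,\big(R-\langle w,q\rangle\big)\ge R\cos\phi\,(1-\cos\phi).$$

Since $R^2\cos^2\phi\ge n-1$, the Cauchy–Schwarz inequality gives

$$\|r\|^2\ge r_0^2+r_1^2\ge\tfrac12(n-1)(1-\cos\phi)^2\ge cP.\qquad∎$$

## Appendix B. Analysis of the Upper Bounds

### B.1 Proof of Theorem 5.1

For complex $p$, define

$$\varphi(p)=\sum_Sp^{|S|}(1-p)^{P-|S|}\epsilon_\mu[W_S].$$

We first show that $|\varphi(p)|\le9P^2$ when $|1-p|=1$.

Let $\bar W_i$ and $\bar M_i$ be the sums of $W_S$ and $W_S^TW_S$ over $S\subseteq\{1,\dots,i\}$ with weights $p^{|S|}(1-p)^{i-|S|}$. The weights sum to one. With $E=I-a_ia_i^T$ and $Z=b_ia_i^T$,

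$$\begin{aligned}
\bar W_i&=(1-p)\bar W_{i-1}+p\bar W_{i-1}E+pZ,\\
\bar M_i&=(1-p)\bar M_{i-1}+pE\bar M_{i-1}E+p\big(E\bar W_{i-1}^TZ+Z^T\bar W_{i-1}E+Z^TZ\big).
\end{aligned}$$

The maps $W\mapsto WE$ and $M\mapsto EME$ are orthogonal projections for the Frobenius inner product. Since $|1-p|=1$, the first two terms of each recursion together define an isometry. Also $|p|\le2$ and $\|Z\|_F=1$. Hence

$$\|\bar W_i\|_F\le2i,\qquad\|\bar M_P\|_F\le\sum_{i=1}^P(8i-6)\le4P^2.$$

Since $\varphi(p)=a_\mu^T\bar M_Pa_\mu-2b_\mu^T\bar W_Pa_\mu+1$, we obtain $|\varphi(p)|\le(2P+1)^2\le9P^2$.

Next put $t=k/P$ and $\rho=e^{-t}$, and define

$$\psi(\zeta)=\frac{(1+\rho^2)(1+\zeta)}{2(1+\rho^2\zeta)},\qquad
\Phi(\zeta)=\sum_S\big(\psi(\zeta)-\psi(-\zeta)\big)^{|S|}\psi(-\zeta)^{P-|S|}\epsilon_\mu[W_S].$$

The function $\Phi$ is analytic on a neighborhood of the disk $|\zeta|\le1/\rho$. Since $\psi(1)=1$ and $\psi(-1)=0$, we have $\Phi(1)=\epsilon_\mu[W_P]$.

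On the boundary circle, $|1+\rho^2\zeta|=\rho|1+\zeta|$, so $|\psi(\pm\zeta)|=\cosh t$. There $\Phi(\zeta)=\psi(\zeta)^P\varphi\big(1-\psi(-\zeta)/\psi(\zeta)\big)$, and thus $|\Phi|\le9P^2\cosh^Pt$.

Write $\Phi(\zeta)=\sum_j\Phi_j\zeta^j$. We truncate this series with the classical weights of Babenko (1958). Termwise integration gives

$$\Phi(1)-\sum_{j<k}\big(1-\rho^{2(k-j)}\big)\Phi_j=\frac{\rho^k}{2\pi}\int_0^{2\pi}\Phi(e^{i\alpha}/\rho)\,e^{-ik\alpha}\sum_{j\in\mathbb Z}\rho^{|j|}e^{ij\alpha}\,d\alpha.$$

The last sum is the Poisson kernel, which is nonnegative with mean one. The right side therefore has modulus at most

$$9P^2e^{-kt}\cosh^Pt\le9P^2e^{-k^2/(2P)}.$$

The term of $\Phi$ indexed by $S$ vanishes to order at least $|S|$ at zero. So the truncated sum has the form $\sum_{|S|<k}c_{|S|}\epsilon_\mu[W_S]$, with real coefficients depending only on $P$ and $k$.

Each of these pilot errors involves at most $k$ tasks and is unchanged under (3). Choosing the order with the least predicted total error, with ties broken lexicographically, is thus a $k$-wise rule. Its regret is at most twice the prediction error summed over the $P$ tasks. ∎

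### B.2 Proof of Lemma 5.2

**Reduction to nonnegative matrices.** Let $U_j$ be the span of the vectors of level at most $j$. Decompose the space into

$$V_0=U_0,\qquad V_j=U_j\cap U_{j-1}^\perp\quad(0<j<r),\qquad V_r=U_{r-1}^\perp.$$

Vectors of level $j\in\{1,\dots,r\}$ lie in $V_{j-1}\oplus V_j$. Those of level $0$ lie in $V_0$, and those of level $r+1$ lie in $V_r$.

Apply the projections to $v$ in turn, and record the norms of its components in a nonnegative vector $\rho\in\mathbb R^{r+1}$. A projection of level $0$ or $r+1$ does not increase any entry of $\rho$. A projection of level $j\in\{1,\dots,r\}$ changes only the entries in $J=\{j-1,j\}$. For an orthogonal projection $E$ we have $\|Eu\|^2=\langle Eu,u\rangle$, so the new entries satisfy

$$\|\rho'_J\|^2\le\langle\rho'_J,\rho_J\rangle.$$

Let $\xi=\rho'_J/\|\rho'_J\|$, or any nonnegative unit vector if $\rho'_J=0$. Then $\rho'_J\le\xi\xi^T\rho_J$ entrywise.

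Number these $N$ steps by $t=1,\dots,N$, with levels $j_t$, pairs $J_t$ and vectors $\xi_t$. Let $K_t$ equal $\xi_t\xi_t^T$ on $J_t$ and the identity elsewhere. The quantity in the lemma is at most

$$Z=(K_N\cdots K_1)_{r,0}.$$

We may assume that $Z>0$.

**An entropy bound.** Draw a path $X_0=0,X_1,\dots,X_N=r$ with probability $Z^{-1}\prod_tK_t(X_t,X_{t-1})$. Writing $H$ for entropy in nats,

$$\ln Z=H(X_0,\dots,X_N)+\sum_t\mathbb E\ln K_t(X_t,X_{t-1}).$$

The events $X_{t-1}\in J_t$ and $X_t\in J_t$ coincide, and outside this event the path does not move at step $t$. Let $m_t$ be its probability. Let $\alpha_t$ and $\beta_t$ be the laws of $X_{t-1}$ and $X_t$ conditioned on it. Steps with $m_t=0$ contribute nothing below.

We have $H(X_t\mid X_{t-1})\le m_tH(\beta_t)$ and $H(X_{t-1}\mid X_t)\le m_tH(\alpha_t)$. Both endpoints are fixed, so averaging the forward and backward chain rules gives

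$$H(X_0,\dots,X_N)\le\sum_tm_t\frac{H(\alpha_t)+H(\beta_t)}2.$$

Since the numbers $\xi_t(i)^2$ sum to one, Gibbs' inequality gives

$$\mathbb E\ln K_t(X_t,X_{t-1})=m_t\sum_{i\in J_t}\frac{\alpha_t(i)+\beta_t(i)}2\ln\xi_t(i)^2\le-m_tH\Big(\frac{\alpha_t+\beta_t}2\Big).$$

Let $\mathrm{JS}(\alpha,\beta)=H(\frac{\alpha+\beta}2)-\frac12H(\alpha)-\frac12H(\beta)$ be the Jensen–Shannon divergence. The laws of $X_{t-1}$ and $X_t$ agree outside $J_t$, so their divergence equals $m_t\mathrm{JS}(\alpha_t,\beta_t)$. Put $F_{t,j}=\Pr(X_t\ge j)$. The data-processing inequality now yields

$$-\ln Z\ge\sum_t\mathrm{js}(F_{t-1,j_t},F_{t,j_t}), \tag{7}$$

where $\mathrm{js}(x,y)$ is the divergence between Bernoulli laws with means $x$ and $y$.

**Summation over the levels.** The binary entropy has second derivative $-1/(u(1-u))$. For $x\ne y$, let $u=(x+y)/2$ and $d=|x-y|/2$. Convexity of $1/(u(1-u))$ gives

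$$\mathrm{js}(x,y)=\frac12\int_{-d}^d\frac{(d-|s|)\,ds}{(u+s)(1-u-s)}\ge\frac{(x-y)^2}{8u(1-u)}. \tag{8}$$

For $\delta>0$, define

$$\Psi(x)=\int_0^x\frac{ds}{2\sqrt{s(1-s)+\delta}}.$$

As $\delta\downarrow0$, the value $\Psi(1)$ increases to $\pi/2$. Fix $\delta$ with $\Psi(1)\ge\omega$, and set $\lambda_0=\delta^2/\pi$. We claim that for $x,y\in[0,1]$ and $0\le\lambda\le\lambda_0$,

$$\mathrm{js}(x,y)\ge\lambda\big(\Psi(y)-\Psi(x)\big)-\lambda^2/2. \tag{9}$$

This is clear for $x=y$. If $0<|x-y|\le\delta$, then $s(1-s)+\delta\ge u(1-u)$ for all $s$ between $x$ and $y$. So (8) gives $\mathrm{js}(x,y)\ge\frac12(\Psi(y)-\Psi(x))^2$, which implies (9). If $|x-y|>\delta$, then (8) gives $\mathrm{js}(x,y)\ge\delta^2/2\ge\lambda\pi/2$, which also implies (9).

For each $j=1,\dots,r$, the value $F_{t,j}$ starts at $0$, ends at $1$, and changes only at steps with $j_t=j$. Substituting (9) into (7) and telescoping gives $-\ln Z\ge\lambda\omega r-\lambda^2N/2$. ∎

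### B.3 Proof of Theorem 5.3

Let $(a_\mu,b_\mu)$ and $(\tilde a_\mu,\tilde b_\mu)$ be $k$-equivalent task sets, indexed in training order.

**Combining the two sets.** We use the double cover of a signed graph. Each task $\mu$ has two *lifts* $x=(\mu,\pm)$, with unit vectors

$$\hat a_x=(a_\mu,\pm\tilde a_\mu)/\sqrt2,\qquad\hat b_x=(b_\mu,\pm\tilde b_\mu)/\sqrt2.$$

Write $\bar x$ for the other lift of the same task. Join two lifts by an edge if their inputs are not orthogonal or their outputs are not orthogonal. Let $d$ be the graph distance, which may be infinite. Then

$$d(x,\bar x)>k. \tag{10}$$

Indeed, a path from $x$ to $\bar x$ with at most $k$ edges involves at most $k$ tasks. Take signs $\varsigma_\mu$ for these tasks from (3). The inner products between lifts $(\mu,s)$ and $(\nu,s')$ are the original ones multiplied by $(1+ss'\varsigma_\mu\varsigma_\nu)/2$. Hence $s\varsigma_\mu$ is constant along the path, although it differs at $x$ and $\bar x$.

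Train a student on all $2P$ lifts, presenting the two lifts of each task consecutively. Their inputs are orthogonal, and

$$\hat a_x\hat a_x^T+\hat a_{\bar x}\hat a_{\bar x}^T=a_\mu a_\mu^T\oplus\tilde a_\mu\tilde a_\mu^T,\qquad
\hat b_x\hat a_x^T+\hat b_{\bar x}\hat a_{\bar x}^T=b_\mu a_\mu^T\oplus\tilde b_\mu\tilde a_\mu^T.$$

So the final weight is $\hat W=W_P\oplus\tilde W_P$. For the residuals $R_x=\hat W\hat a_x-\hat b_x$ and a lift $x$ of $\mu$,

$$\epsilon_\mu[W_P]-\tilde\epsilon_\mu[\tilde W_P]=2\langle R_x,R_{\bar x}\rangle. \tag{11}$$

**Expansion over blocks.** Fix $0<\omega<\pi/2$ and $0<\eta<1/6$, and put $M=\lceil16/\eta^2\rceil$ and $L=\lfloor\eta k\rfloor$. Take $P$ large. Divide the order into $M$ consecutive blocks containing $P_i\le2P/M$ tasks each.

For a lift $y$ in block $i$, set

$$\Gamma_i(x,y)=\hat a_y^T\prod_{y'}(I-\hat a_{y'}\hat a_{y'}^T)\,\hat a_x,$$

where the product runs, in training order, over the lifts after $y$ in that block. For other $y$, set $\Gamma_i(x,y)=0$. Let $\hat W^{(i)}$ and $R_x^{(i)}$ be the weights and residuals after block $i$. Iterating (2) gives

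$$\hat W^{(i)}-\hat W^{(i-1)}=-\sum_{y\text{ in block }i}R_y^{(i-1)}\hat a_y^T\prod_{y'}(I-\hat a_{y'}\hat a_{y'}^T).$$

With $G_i=I-\Gamma_i$, it follows that $R_x^{(i)}=\sum_yG_i(x,y)R_y^{(i-1)}$, where $R_y^{(0)}=-\hat b_y$. Therefore $\langle R_x,R_{\bar x}\rangle$ is a sum of $(2P)^{2M}$ terms

$$\langle\hat b_{x_0},\hat b_{y_0}\rangle\prod_{i=1}^MG_i(x_i,x_{i-1})\,G_i(y_i,y_{i-1}),\qquad x_M=x,\quad y_M=\bar x. \tag{12}$$

Every entry of $G_i$ has modulus at most $2$. Let $N_i(x,r)$ count the lifts in block $i$ within distance $r$ of $x$. For integers $0\le r\le d(x,y)$ and $0\le\lambda\le\min\{\lambda_0,(\ln2)/\omega\}$,

$$|G_i(x,y)|\le4\exp\big(-\lambda\omega r+\lambda^2N_i(x,r)/2\big). \tag{13}$$

For $r\le1$, the right side is at least $2$. For $r\ge2$, apply Lemma 5.2 with $r-1$ in place of $r$ and with levels $\min\{d(x,\cdot),r\}$. Both values of $\lambda$ used below are $O(k/P)$, so they are admissible for large $P$.

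**Bounding one term.** Consider a nonzero term (12), and put $r_i=d(x_i,x_{i-1})$ and $r_i'=d(y_i,y_{i-1})$.

Suppose first that one of these distances is at least $L$. A block contains at most $4P/M$ lifts. Applying (13) with $r=L\ge\eta k/2$ and $\lambda=\omega LM/(4P)$ bounds the corresponding factor by

$$4e^{-\omega^2L^2M/(8P)}\le4e^{-\omega^2k^2/(2P)}.$$

Suppose instead that all these distances are less than $L$. Put $D_i=d(x_i,y_i)$. Since the term is nonzero, $D_0\le1$. Also $D_M>k$ by (10), and $|D_i-D_{i-1}|\le r_i+r_i'<2L$.

Let $i_1$ be the first index with $D_{i_1}>k-2L$, and let $i_0$ be the last earlier index with $D_{i_0}<2L$. Then

$$\sum_{i_0<i<i_1}(r_i+r_i')\ge D_{i_1-1}-D_{i_0}\ge k-6L\ge(1-6\eta)k.$$

For each $i$ in this sum, $2L\le D_i\le k-2L$. The balls of radii $r_i$ and $r_i'$ about $x_i$ and $y_i$ are thus disjoint, and their union has diameter at most $k$. By (10), the union contains at most one lift of each task. Hence

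$$N_i(x_i,r_i)+N_i(y_i,r_i')\le P_i.$$

Apply (13) to both factors of each such block, with $\lambda=\omega(1-6\eta)k/P$. The exponents sum to at most

$$-\lambda\omega(1-6\eta)k+\frac{\lambda^2P}2=-\frac{\omega^2(1-6\eta)^2k^2}{2P}.$$

In both cases, (12) has modulus at most $4^{2M}e^{-\omega^2(1-6\eta)^2k^2/(2P)}$. Summing over the terms and then over the tasks in (11) gives

$$|\epsilon_f-\tilde\epsilon_f|\le2P\,(8P)^{2M}\exp\Big(-\frac{\omega^2(1-6\eta)^2k^2}{2P}\Big).$$

For fixed $\eta$, the prefactor is $e^{o(k^2/P)}$. Letting $\eta\downarrow0$ and $\omega\uparrow\pi/2$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

When $k,\ell\to\infty$, equation (4) gives

$$\ln\sigma=-(1+o(1))\frac{\pi^2k}{8\ell}. \tag{14}$$

**(a)** By monotonicity, we may take $k=\lfloor c\sqrt{P\ln P}\rfloor$. Fix $\vartheta\in(\pi^2c^2/4,1)$, and set $\ell=\lfloor\vartheta P/k\rfloor$. By (14),

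$$\sigma^2=P^{-\pi^2c^2/(4\vartheta)+o(1)}.$$

Thus $n=\lceil6/\sigma^2\rceil$ is $o(P)$, and $\tau\to1$. The largest $m$ allowed in Theorem 4.2 is $(1-\vartheta+o(1))P/4$. Since $\ell=o(P)$, that theorem gives $\mathcal R(P,k)\ge(1-\vartheta-o(1))P/4$. Now let $\vartheta\downarrow\pi^2c^2/4$.

**(b)** For the lower bound, take $n=3$, $m=1$ and $\ell=\lfloor(P-10)/(k+2)\rfloor-1$. Then $\ell\sim P/k\to\infty$, and (14) gives $\tau=\exp(-(\pi^2/8+o(1))k^2/P)$. In particular $P\tau\to0$, so Theorem 4.2 gives $\mathcal R(P,k)\ge\tau$ for large $P$.

For the upper bound, fix one task set in each $k$-equivalence class, and use one of its optimal orders on the whole class. This is a $k$-wise rule, and its regret is at most twice the bound in Theorem 5.3.

**(c)** Since $P^2/\varepsilon\ge5P$, we have $\ln(18P^3/\varepsilon)\le3\ln(P^2/\varepsilon)$. Sufficiency therefore follows from Theorem 5.1 and $\mathcal R(P,P)=0$.

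For necessity, suppose first that $1/P\le\varepsilon\le P/5$. Part (a) with $c=1/4$ gives $\mathcal R(P,k)>P/5$ for large $P$ whenever $k\le\frac14\sqrt{P\ln P}$. In this range $\ln(P^2/\varepsilon)\le3\ln P$, which proves the claim.

Suppose now that $\varepsilon<1/P$. For $2\le k\le P/16$, take $\ell$ as in (6), $n=3$ and $m=\lfloor P/16\rfloor\ge2$. These parameters satisfy the condition of Theorem 4.2, with $(\ell+1)/8\le m/2$ and $\tau=\sigma/\sqrt2$. Hence

$$\mathcal R(P,k)\ge m\tau\big(2-\tfrac32\tau\big)\ge\sigma\ge e^{-30k^2/P}.$$

So $\mathcal R(P,k)\le\varepsilon$ requires $k\ge\min\{P/16,\sqrt{P\ln(1/\varepsilon)/30}\}$. In this range $\ln(P^2/\varepsilon)\le3\ln(1/\varepsilon)$, which completes the proof. ∎
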